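# Equally spaced splines for functional covariates: exact rates for cross-validation and the chi-square test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional regression is routinely fitted by expanding each slope in B-splines on equally spaced knots, with the number of knots chosen from the data. We determine the worst-case accuracy of this approximation in the prediction norm, with no assumption linking the splines to the covariance of the predictor. Suppose that the slope has $\omega$ bounded derivatives, the splines have order $b>\omega$, and the predictor has Sobolev smoothness $\sigma\ge0$, not a half-integer. The best choice among at most $K$ equal subintervals has worst-case error of exact order $K^{-s}$, where $s=\omega+\sigma+1/\{2(b+\sigma+1)\}$. Selecting the number of knots therefore improves the classical rate, but never reaches the rate of smoothing splines, and raising the spline order makes the rate worse. For Gaussian designs we deduce that cross-validated least squares has worst-case prediction error of exact order $n^{-2s/(2s+1)}$. We also show that $2/(4s+1)$ is the critical growth exponent of the number of knots for the chi-square test of a linear hypothesis on functional coefficients.

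## 1 Introduction

The theory of regressing a scalar outcome on curves is most complete for estimators with a roughness penalty. Cardot et al. (2003) study penalized B-splines. Crambes et al. (2009) obtain the minimax prediction rate with smoothing splines. Cai and Yuan (2012) treat general reproducing kernel penalties that need not be aligned with the covariance of the predictor. For testing it is convenient to omit the roughness penalty, since the Wald statistic then has a chi-square reference distribution. Jin and Jiang (2024) take this route to test linear hypotheses among many functional covariates. They expand every slope in $N$ B-splines of order $b>\omega$, bound the approximation error by $N^{-\omega}$, and select $N$ by ten-fold cross-validation.

Their Condition (C5) asks the predictor to see all spline directions equally well: the second moment matrix of $N^{1/2}\int X\mathbf B$, where $\mathbf B$ is the B-spline basis, should have eigenvalues bounded away from zero. This cannot hold as $N\to\infty$ if $E\int X^2<\infty$, which their Condition (C2) requires. Indeed, $(\int XB_l)^2\le\int B_l\int X^2B_l$, $\int B_l=O(1/N)$ and $\sum_lB_l=1$. The matrix thus has bounded trace, and its smallest eigenvalue is $O(1/N)$.

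A predictor is therefore almost blind to most spline directions, and a fit can move along them at little cost. The relevant error is
$$
D_K(X,\beta)=\min_{g\in S_K}\Big[E\Big\{\int_0^1X(t)\{\beta(t)-g(t)\}\,dt\Big\}^2\Big]^{1/2},
$$
where $S_K$ is the space of splines of order $b$ on $K$ equal subintervals, of dimension $N=K+b-1$. We ask how small $D_K$ can be made when the only freedom is the one that cross-validation uses, the choice of $K$.

For predictors with Sobolev smoothness $\sigma$, the answer is governed by
$$
s=\omega+\sigma+\frac1{2(b+\sigma+1)}.\tag{1}
$$
The last term comes from aliasing. A spline can reproduce a frequency $m$ of the slope, even one above $K$, but it then also contains the frequencies $m+kK$. These aliases move with $K$, and a predictor of finite variance cannot be sensitive to all of them. The device fails when $m$ is close to a multiple of $K$, because one alias then has low frequency and a large amplitude. The amplitude grows with $b$, and (1) balances the two effects.

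We make three contributions. First, we prove that the worst case of $\min_{K\le Q}D_K$ has exact order $Q^{-s}$. The upper bound holds on average over $K$, and the lower bound is attained by a stationary Gaussian predictor. Second, we show that cross-validation attains the prediction rate $n^{-2s/(2s+1)}$ and that no rule for choosing $K$ does better. Third, we show that the chi-square test holds its level for most $K\gg n^{2/(4s+1)}$. For any smaller power of $n$ its type I error tends to one under a fixed null distribution. In particular, the growth condition $N\gg n^{1/(2\omega+1)}$ of Jin and Jiang (2024) is insufficient under moment conditions alone, for every $b>\omega$.

Two lines of work are closest to ours. The first concerns least squares projection in ill-posed problems. Seidman (1980) shows that it can diverge, while Natterer (1977) and Chen and Christensen (2018) obtain rates under conditions tying the operator to the approximating spaces. Without such a link, the prediction error is usually bounded by the $L_2$ approximation error, as in Ashraf et al. (2026). This gives the exponent $\omega$. The second line is the smoothing spline theory of Crambes et al. (2009), whose rate corresponds to the exponent $\omega+\sigma+1/2$. The exponent (1) lies strictly between the two, and to our knowledge it is new. We use the classical Fourier description of equally spaced splines (Schoenberg, 1973), a standard count of the solutions of $kK=k'K'$, and the Rudin–Shapiro polynomials (Rudin, 1959).

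Section 2 gives the model and the procedures. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

**Notations:** We write $\langle f,g\rangle=\int_0^1fg$, $\|h\|_X=(E|\langle X,h\rangle|^2)^{1/2}$, $e_m(t)=e^{2\pi\mathrm imt}$ and $\widehat h(m)=\langle h,e_{-m}\rangle$. The Sobolev space of order $\sigma$ on $[0,1]$ is $H^\sigma$. Its norm dominates the $L_2$ norm, and $H^0=L_2$. For an integer $Q\ge1$, put $\operatorname{avg}a_K=Q^{-1}\sum_{Q<K\le2Q}a_K$. We abbreviate $\ell=b+\sigma+1$. The positive constants $c,C$ may change from line to line. They depend only on $(\omega,b,\sigma)$ and on quantities declared fixed.

## 2 Model, Estimation, and Test Statistic

### 2.1 Problem formulation

We observe $n$ independent copies of $(Y,\mathbf Z,X_1,\dots,X_d)$, where
$$
Y=\boldsymbol\alpha_0^{\rm T}\mathbf Z+\sum_{j=1}^d\langle X_j,\beta_j\rangle+\varepsilon,\tag{2}
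$$
and $\varepsilon\sim N(0,1)$ is independent of the covariates. This is the Gaussian case of the model of Jin and Jiang (2024), restricted to the covariates that are tested or active. Their partially penalized estimator is designed to reproduce the unpenalized fit on this set, and we study that fit directly.

Consider a hypothesis $\mathbf C\boldsymbol\beta_{\mathcal M}(\cdot)=\mathbf t(\cdot)$, where $\mathbf C$ has $r$ linearly independent rows. Complete $\mathbf C$ to an invertible matrix, transform the covariates accordingly, and subtract the known contribution of $\mathbf t$ from $Y$. The hypothesis becomes
$$
\mathbf H_0:\ \beta_1=\dots=\beta_r=0,
$$
with $k_0=d-r$ nuisance slopes. We work with this form throughout.

### 2.2 Parameter estimation

Let $(\widetilde\beta_{K1},\dots,\widetilde\beta_{Kd})$ be the least squares estimator in (2) with all slopes in $S_K$. Its prediction loss is
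$$
\mathcal L_K=E\Big[\Big\{\sum_j\langle X_j,\widetilde\beta_{Kj}-\beta_j\rangle\Big\}^2\ \Big|\ \text{data}\Big],
$$
where $(X_1,\dots,X_d)$ is a new observation. Let $\mathcal K=\{K\ge1:dN\le n/4\}$. Let $\widehat K$ minimize the $V$-fold cross-validated squared error over $\mathcal K$. Here $V\ge2$ is fixed and the fold sizes differ by at most one.

### 2.3 Test statistic

Let $\Pi_1$ be the projection in $\mathbb R^n$ onto the baseline covariates and all the spline scores $\langle X_j,B_l\rangle$. Let $\Pi_0$ be the projection that omits the scores with $j\le r$. The Wald statistic is
$$
T_K=\|(\Pi_1-\Pi_0)\mathbf Y\|_2^2 .
$$
For a fixed level $\alpha\in(0,1)$, the test rejects when $T_K>\chi^2_{1-\alpha,rN}$. Jin and Jiang (2024) estimate the covariance by the sandwich formula. We denote that version of the Wald statistic by $T_K^{\rm sw}$.

## 3 Theoretical properties

### 3.1 Conditions

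- **(D1)** The integers $\omega$ and $b$ satisfy $1\le\omega<b$. Each slope lies in $\mathcal H=\{\beta\in C^\omega[0,1]:\|\beta^{(\omega)}\|_\infty\le1\}$.
- **(D2)** The number $\sigma\ge0$ satisfies $\sigma-1/2\notin\mathbb Z$. Each functional covariate lies in $\mathcal X_\sigma=\{X:E\|X\|_{H^\sigma}^2\le1\}$.
- **(D3)** The design matrices under consideration have full column rank almost surely.
- **(D4)** The number $d$ is fixed and there are no baseline covariates. The vector $(X_1,\dots,X_d)$ is centered Gaussian with an injective covariance operator.

Condition (D1) is the smoothness assumption of Jin and Jiang (2024). Up to scaling, their moment condition gives (D2) with $\sigma=0$. Nothing is assumed about eigenfunctions or about the correlation between covariates. Condition (D4) is used only for cross-validation and for the counterexamples. It implies (D3) when $dN\le n$.

### 3.2 Approximation error

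**Theorem 1.** *Let $\omega,b,\sigma$ be as in (D1) and (D2), and let $s$ be given by (1).*

*(a) For all $X\in\mathcal X_\sigma$, $\beta\in\mathcal H$ and $Q\ge1$,*
$$
\frac1Q\sum_{Q<K\le2Q}D_K(X,\beta)\le CQ^{-s}.
$$

*(b) For every $Q\ge1$ there are $\beta\in\mathcal H$ and a centered stationary Gaussian $X\in\mathcal X_\sigma$ with injective covariance such that $D_K(X,\beta)\ge cQ^{-s}$ for all $K\le Q$. Consequently,*
$$
\sup_{X\in\mathcal X_\sigma}\ \sup_{\beta\in\mathcal H}\ \min_{K\le Q}D_K(X,\beta)\asymp Q^{-s}.
$$

*(c) There is a single pair $(X,\beta)$ of the same kind with $D_K(X,\beta)\ge cK^{-s}(\log2K)^{-3}$ for all $K\ge1$.*

In ordinary nonparametric regression all orders $b>\omega$ give the same rate. Here $s$ is strictly decreasing in $b$.

**Remark 1.** The last term of (1) is due entirely to the freedom in $K$. For one prescribed $K>2b$, let $\phi$ be $K^{-b}$ times the $b$th derivative of $\sin^{2b}(\pi t)\{\cos(2\pi Kt)-1\}$. Lemma 1 in the Appendix shows that $\phi$ is orthogonal to $S_K$. Taking $\beta=cK^{-\omega}\phi$ and $X=cK^{-\sigma}\xi\phi$ with $\xi\sim N(0,1)$ gives $D_K\asymp K^{-\omega-\sigma}$.

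### 3.3 Cross-validation

**Theorem 2.** *(a) Under (D1), (D2) and (D4), with probability at least $1-C/n$,*
$$
\mathcal L_{\widehat K}\le Cn^{-2s/(2s+1)}\qquad\text{and}\qquad\widehat K\le Cn^{1/(2s+1)}.
$$

*(b) For every large $n$ there is a model with $d=1$ satisfying the same conditions in which, with probability at least $1-C/n$,*
$$
\min_{K\in\mathcal K}\mathcal L_K\ge cn^{-2s/(2s+1)}.
$$
*If the bound is divided by $(\log n)^6$, the model can be taken independent of $n$.*

Part (b) covers every selection rule, including one that knows the true slope. For cubic splines with $\omega=2$ and $\sigma=0$, the exact rate is $n^{-21/26}$. The classical approximation bound gives $n^{-4/5}$, and the smoothing spline exponent gives $n^{-5/6}$.

### 3.4 Level of the test

**Theorem 3.** *(a) Under (D1)–(D3) and $\mathbf H_0$, each $T_K$ rejects with probability at least $\alpha$, and*
$$
\frac1Q\sum_{Q<K\le2Q}\Pr\big(T_K>\chi^2_{1-\alpha,rN}\big)\le\alpha+Ck_0\,r^{-1/4}\,n^{1/2}\,Q^{-s-1/4}.
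$$

*(b) There are an integer $K_0$ and a null model with $r=k_0=1$, independent of $n$ and satisfying (D1), (D2) and (D4), with the following properties. All canonical correlations between $X_1$ and $X_2$ are at most $2^{-1/2}$. For every fixed $0<\kappa<2/(4s+1)$,*
$$
\Pr\Big\{\min(T_K,T_K^{\rm sw})>\chi^2_{1-\alpha,N}\ \text{ for all }K_0\le K\le n^\kappa\Big\}\to1 .
$$
*In this model the tests based on $T_{\widehat K}$ and $T^{\rm sw}_{\widehat K}$ have type I error tending to one.*

Part (a) allows $r$ and $k_0$ to grow with $n$. If $Q\gg(k_0^2n)^{2/(4s+1)}$, the test has asymptotic level $\alpha$ for all but a vanishing fraction of $K\in(Q,2Q]$. Drawing $K$ uniformly from this range gives a test whose level tends to $\alpha$ uniformly over the model. Part (b) shows that the exponent of $n$ cannot be lowered.

**Remark 2.** Jin and Jiang (2024) assume $N\gg n^{1/(2\omega+1)}$ in their Condition (C3). For a bounded number of active covariates, their further bound on $N^{-2\omega}$ follows from their Conditions (C3) and (C4). By Theorem 3, this growth rate suffices in the sense of part (a) exactly when $s\ge\omega+1/4$, that is, when
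$$
4\sigma^2+(4b+3)\sigma\ge b-1 .
$$
The inequality fails at $\sigma=0$ for every $b\ge2$. For cubic splines it holds once $\sigma\ge(\sqrt{409}-19)/8\approx0.153$.

A small change to the test removes the difficulty for every $K$.

**Proposition 1.** *Add the first $K$ uncentered sample principal component scores of each nuisance covariate to the regressors defining both $\Pi_0$ and $\Pi_1$. Under (D1)–(D3) and $\mathbf H_0$, the resulting test rejects with probability at most $\alpha+Ck_0^2\,n\,K^{-2\omega-2\sigma-3/2}$.*

The modified test thus has asymptotic level $\alpha$ whenever $N\gg n^{1/(2\omega+1)}$ and $k_0=O(N^{1/4})$, even if $\sigma=0$.

**Remark 3.** Theorem 1(a) also applies to generalized functional linear models whose cumulant function satisfies $\psi''\le C_\psi$, with any number of inactive covariates. Replace each of the $k_0$ nonzero slopes by its best approximation in $S_K$. The Kullback–Leibler divergence between the two laws of the sample is at most $C_\psi n\{\sum_jD_K(X_j,\beta_j)\}^2/2$. By Pinsker's inequality their total variation distance, averaged over $K\in(Q,2Q]$, is at most $Ck_0(C_\psi n)^{1/2}Q^{-s}$. This bounds the effect of the spline approximation on any procedure, including one with a variable selection step.

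## 4 Conclusion and discussion

The exponent (1) determines both the prediction rate of cross-validated regression splines and the number of knots that the chi-square test needs. It favors the lowest admissible spline order. For testing with rough predictors, one can randomize a sufficiently large number of knots or add principal component scores for the nuisance covariates.

These are worst-case results, and a particular predictor may behave better. We have not analyzed the power of the test or the penalized selection step, and our statistical lower bounds are for the Gaussian linear model. The exact rate remains open for half-integer $\sigma$, and for classes of predictors defined only by the decay of their eigenvalues.

## Appendix A. Some useful lemmas

**Lemma 1.** *(i) If the sequence $a(m)$ has period $K$ and $a(0)=0$, then $\sum_{m\ne0}a(m)(2\pi\mathrm im)^{-b}e_m$ is a possibly complex spline in $S_K$.*

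*(ii) Let $u\in C^b[0,1]$ vanish at all the points $j/K$, and let $u,\dots,u^{(b-1)}$ vanish at $0$ and $1$. Then $u^{(b)}$ is orthogonal to $S_K$.*

*Proof.* In (i), the $b$th distributional derivative is $\sum_ma(m)e_m$, a combination of point masses at the points $j/K$. In (ii), integrating by parts $b$ times writes $\langle u^{(b)},g\rangle$, for $g\in S_K$, as a combination of the values $u(j/K)$. ∎

Complex approximants are harmless, since taking real parts does not increase $\|\cdot\|_X$. The next lemma says that aliases are small on average over $K$.

**Lemma 2.** *Let $v(m)>0$ be even, and suppose that $\sum_mv(m)^2E|\widehat X(m)|^2\le1$. Let $f$ be bounded, let $a(m)$ be finitely supported, and let $U\ge1$. Then*
$$
\operatorname{avg}\Big\|\sum_ma(m)\sum_{0<|k|\le U}\widehat f(m-kK)\,e_m\Big\|_X\le CU^{3/4}Q^{-1/2}\|f\|_\infty\sup_m\frac{|a(m)|}{v(m)} .
$$

*Proof.* For $\nu\in\mathbb Z$ put $z_\nu=\sum_ma(m)\widehat f(m-\nu)e_m$. Let $X^*=\sum_ma(m)\widehat X(-m)e_{-m}$. Then $\langle X,z_\nu\rangle$ is the Fourier coefficient of $fX^*$ at $-\nu$. By Parseval's identity,
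$$
\sum_\nu\|z_\nu\|_X^2=E\|fX^*\|_2^2\le\|f\|_\infty^2\sup_m|a(m)/v(m)|^2 .
$$
Let $\rho(\nu)$ count the pairs $(k,K)$ with $kK=\nu$, $0<|k|\le U$ and $Q<K\le2Q$. The average in the lemma is at most $Q^{-1}\sum_\nu\rho(\nu)\|z_\nu\|_X$.

For positive $k,k'$ with greatest common divisor $g$, a solution of $kK=k'K'$ has $(K,K')$ equal to a multiple of $(k'/g,k/g)$. There are at most $2Qg/\max(k,k')$ such solutions. Hence
$$
\sum_\nu\rho(\nu)^2\le4Q\sum_{g\le U}\ \sum_{x,y\le U/g}\frac1{\max(x,y)}\le8QU\log(eU).
$$
The Cauchy–Schwarz inequality completes the proof. ∎

Let $P_j$ be the $j$th Bernoulli polynomial divided by $j!$. For $j,l\ge1$ and $m\ne0$,
$$
P_j^{(l-1)}(1)-P_j^{(l-1)}(0)=1\{j=l\},\qquad\widehat P_j(0)=0,\qquad|\widehat P_j(m)|=|2\pi m|^{-j}.\tag{3}
$$

**Lemma 3.** *Let $v(m)=\min\{\max(|m|,1),Q\}^\sigma$ and $\beta\in\mathcal H$. There are splines $g_K\in S_K$, $Q<K\le2Q$, such that $\operatorname{avg}\|\beta-g_K\|_X\le CQ^{-s}$ for every $X$ with $\sum_mv(m)^2E|\widehat X(m)|^2\le1$.*

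*Proof.* **Step 1: frequency decomposition.** Subtract from $\beta$ the polynomial $\sum_{j\le\omega}\{\beta^{(j-1)}(1)-\beta^{(j-1)}(0)\}P_j$, which lies in every $S_K$ because $\omega<b$. By (3), we may then assume that $\beta$ is periodic, with weak derivative of order $\omega$ bounded by $2$.

Fix a smooth even function $0\le\eta\le1$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $V_T\beta=\sum_m\eta(m/T)\widehat\beta(m)e_m$. This is convolution with a rescaled Schwartz kernel that has integral one and vanishing higher moments. Taylor's formula gives $\|\beta-V_T\beta\|_\infty\le CT^{-\omega}$. Putting $b-\omega$ derivatives on the kernel gives $\|(V_T\beta)^{(b)}\|_\infty\le CT^{b-\omega}$.

Write $\beta=h_0+\sum_Lh_L$, where $h_0=V_{Q/4}\beta$ and $h_L=V_{LQ/2}\beta-V_{LQ/4}\beta$ for $L=1,2,4,\dots$. The frequencies of $h_L$ satisfy $LQ/4\le|m|\le LQ$, and
$$
\|h_L\|_\infty\le C(LQ)^{-\omega},\qquad\|h_L^{(b)}\|_\infty\le C(LQ)^{b-\omega}.
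$$
Define $\delta=\delta_L$ by $\delta^\ell=L^{b+3/4}Q^{-1/2}$. We will find $g_{K,L}\in S_K$ with
$$
\operatorname{avg}\|h_L-g_{K,L}\|_X\le CQ^{-\omega-\sigma}L^{-\omega}\delta_L.\tag{4}
$$
If $\delta>1/16$, take $g_{K,L}=0$. Then (4) holds because $v(m)\ge(Q/4)^\sigma$ at the frequencies of $h_L$.

Suppose now that $\delta\le1/16$. Then $L\le Q^{1/2}\le\delta Q$. Put $f=h_L^{(b)}$ and
$$
\eta_K(m)=\sum_{j\in\mathbb Z}\eta\Big(\frac{m-jK}{\delta Q}\Big),\qquad
g_{K,L}=\sum_{m\ne0}\frac{1-\eta_K(m)}{(2\pi\mathrm im)^b}\sum_{k\in\mathbb Z}\widehat f(m-kK)\,e_m .
$$
The sequence $\eta_K$ has period $K$, takes values in $[0,1]$, and equals one for $|m|\le\delta Q$. So $g_{K,L}\in S_K$ by Lemma 1(i). Separating the term $k=0$ gives $h_L-g_{K,L}=R_K-A_K$, where
$$
R_K=\sum_m\eta_K(m)\widehat h_L(m)e_m,\qquad
A_K=\sum_{|m|>\delta Q}\frac{1-\eta_K(m)}{(2\pi\mathrm im)^b}\sum_{k\ne0}\widehat f(m-kK)\,e_m .
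$$

**Step 2: frequencies near a multiple of $K$.** Let $\mathcal R_K$ be the set of $m$ with $LQ/4\le|m|\le LQ$ and $|m-jK|\le2\delta Q$ for some $j$. For a given $m$, such a $j$ has the sign of $m$ and satisfies $L/16\le|j|\le3L/2$. Each $j$ admits at most $4\delta Q/|j|+1$ values of $K$. So $m$ belongs to at most $C(\delta Q+L)\le C\delta Q$ of the sets $\mathcal R_K$. Applying the Cauchy–Schwarz inequality over $m$ and then over $K$,
$$
\operatorname{avg}\|R_K\|_X\le\Big(\operatorname{avg}\sum_{m\in\mathcal R_K}E|\widehat X(m)|^2\Big)^{1/2}\Big(\operatorname{avg}\sum_{m\in\mathcal R_K}|\widehat h_L(m)|^2\Big)^{1/2}\le C\delta\,Q^{-\sigma}(LQ)^{-\omega}.
$$

**Step 3: aliases.** Split the frequencies of $A_K$ into the blocks $\mathcal B_1=\{\delta Q<|m|\le Q\}$ and $\mathcal B_J=\{JQ/2<|m|\le JQ\}$, $J=2,4,\dots$. On $\mathcal B_J$ only the terms with $|k|\le J+L$ and $|j|\le2J$ are nonzero. Write $\eta(x)=\int\check\eta(y)e^{2\pi\mathrm ixy}dy$, with $\check\eta$ integrable. On $\mathcal B_J$,
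$$
1-\eta_K(m)=1-\sum_{|j|\le2J}\int\check\eta(y)\,e^{-2\pi\mathrm ijKy/(\delta Q)}\,e^{2\pi\mathrm imy/(\delta Q)}\,dy .
$$
The factor involving $K$ has modulus one and does not depend on $m$. Use the triangle inequality, and then apply Lemma 2 with $U=J+L$ and $a(m)=1\{m\in\mathcal B_J\}(2\pi\mathrm im)^{-b}e^{2\pi\mathrm imy/(\delta Q)}$. The block contributes at most
$$
CJ(J+L)^{3/4}Q^{-1/2}\|f\|_\infty\sup_{m\in\mathcal B_J}\frac{|m|^{-b}}{v(m)}
$$
to $\operatorname{avg}\|A_K\|_X$. The supremum is at most $(\delta Q)^{-b-\sigma}$ for $J=1$, and at most $CJ^{-b}Q^{-b-\sigma}$ otherwise. The dyadic sum of $J^{7/4-b}$ converges because $b\ge2$. Hence
$$
\operatorname{avg}\|A_K\|_X\le CL^{3/4}Q^{-1/2}(LQ)^{b-\omega}(\delta Q)^{-b-\sigma}=CQ^{-\omega-\sigma}L^{-\omega}\delta ,
$$
by the definition of $\delta$. This proves (4).

**Step 4: summation.** For $h_0$, put $f=h_0^{(b)}$ and
$$
g_{K,0}=\widehat h_0(0)+\sum_{m\ne0}(2\pi\mathrm im)^{-b}\sum_k\widehat f(m-kK)e_m .
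$$
The frequencies of $f$ satisfy $0<|m|\le Q/2$. So Lemma 1(i) applies, and $g_{K,0}-h_0$ consists of the terms $k\ne0$, all with $|m|>Q/2$. Step 3, with $L=1$, $\delta=1/2$ and no factor $1-\eta_K$, gives $\operatorname{avg}\|h_0-g_{K,0}\|_X\le CQ^{-\omega-\sigma-1/2}$.

Let $g_K=g_{K,0}+\sum_Lg_{K,L}$. This is a finite sum and does not depend on $X$. By (4),
$$
\operatorname{avg}\|\beta-g_K\|_X\le CQ^{-s}\sum_LL^{-\omega+(b+3/4)/\ell}.
$$
The dyadic series converges because $(b+3/4)/\ell<1\le\omega$. ∎

**Lemma 4.** *Let $W$ be chi-square with $\nu$ degrees of freedom and noncentrality $\Lambda$. For $x>0$,*

*(i) $0\le\Pr(W>x)-\Pr(\chi^2_\nu>x)\le\Lambda/\sqrt\nu$;*

*(ii) $\Pr\{|W-\nu-\Lambda|>2\sqrt{(\nu+2\Lambda)x}+2x\}\le2e^{-x}$.*

*Proof.* The law of $W$ is that of $\chi^2_{\nu+2J}$, with $J$ Poisson of mean $\Lambda/2$. For every $\nu$,
$$
\Pr(\chi^2_{\nu+2}>x)-\Pr(\chi^2_\nu>x)=\frac{(x/2)^{\nu/2}e^{-x/2}}{\Gamma(\nu/2+1)}\le(\pi\nu)^{-1/2},
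$$
by maximizing over $x$ and using Stirling's inequality. This gives (i). Part (ii) follows from Lemma 8.1 of Birgé (2001). ∎

## Appendix B. Main proofs

**Proof of Theorem 1(a).** Taylor's formula gives $D_K\le1$, so we may assume that $Q$ is large. Let $p\ge0$ be the largest integer below $\sigma+1/2$. We use a standard fact (Lions and Magenes, 1972, Chapter 1). When $\sigma-1/2\notin\mathbb Z$, the endpoint derivatives of order below $p$ are bounded functionals on $H^\sigma$. The periodic Sobolev space is the subspace on which they agree at $0$ and $1$, with an equivalent norm. By (3), we can therefore write
$$
X=X_0+\sum_{j=1}^p\xi_jP_j,\qquad\sum_m\max(|m|,1)^{2\sigma}E|\widehat X_0(m)|^2\le C,
$$
where $\xi_j=X^{(j-1)}(1)-X^{(j-1)}(0)$. For $1\le j\le p$, (3) also gives $\sum_mv(m)^2|Q^{j-\sigma-1/2}\widehat P_j(m)|^2\le C$. Apply Lemma 3 to $X_0$ and to these nonrandom functions. With $h_K=\beta-g_K$, we obtain
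$$
\operatorname{avg}\Big\{\|h_K\|_{X_0}+\sum_{j=1}^pQ^{j-\sigma-1/2}|\langle P_j,h_K\rangle|\Big\}\le CQ^{-s}.\tag{5}
$$

It remains to remove the polynomial part of $X$. Integrals against $p+1$ consecutive translates of the cardinal B-spline determine a polynomial of degree at most $p$, because convolution with the B-spline is a bijection on these polynomials. By scaling, there is $\psi_j\in S_K$, supported within $C/K$ of the endpoints, such that $\|\psi_j\|_\infty\le CK^j$ and
$$
\langle\psi_j1_{[0,1/2]},P\rangle=-P^{(j-1)}(0),\qquad\langle\psi_j1_{[1/2,1]},P\rangle=P^{(j-1)}(1)
$$
for all polynomials $P$ of degree at most $p$. In particular, $\langle P_l,\psi_j\rangle=1\{j=l\}$ for $1\le l\le p$.

The function $e_{-m}$ has the same derivatives at $0$ and $1$. Taylor's formula thus gives $|\widehat\psi_j(m)|\le CK^{j-1}(|m|/K)^{p+1}$. Use this bound for $|m|\le K$ and Parseval's identity for $|m|>K$. Since $p+1>\sigma$,
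$$
\|\psi_j\|_{X_0}^2\le C\sum_m\max(|m|,1)^{-2\sigma}|\widehat\psi_j(m)|^2\le CK^{2j-2\sigma-1}.
$$
The function $h_K^*=h_K-\sum_j\langle P_j,h_K\rangle\psi_j$ differs from $\beta$ by a spline and is orthogonal to $P_1,\dots,P_p$. Hence $D_K\le\|h_K^*\|_X=\|h_K^*\|_{X_0}$, and (5) completes the proof. ∎

**Proof of Theorem 1(b) and (c).** **Step 1: construction.** At level $j$ put
$$
Q=8^j,\qquad M=8^{\lceil j/(2\ell)\rceil},\qquad B=Q/M .
$$
Choose $j_0\ge2$ such that $B>2b$ for all $j\ge j_0$. We call the $2M$ multiples of $B$ in $(Q,3Q]$ the *lines* of level $j$. Since $2M$ is a power of two, there are signs $\epsilon_l$ with $|\sum_{l=1}^{2M}\epsilon_lz^l|\le2\sqrt M$ for all $|z|=1$ (Rudin, 1959). Define
$$
\beta^{[j]}(t)=c_1Q^{-\omega}M^{-1/2}\sum_{l=1}^{2M}\epsilon_l\cos\{2\pi(Q+lB)t+b\pi/2\}.
$$
By Bernstein's inequality for trigonometric polynomials, $\beta^{[j]}\in\mathcal H$ if $c_1$ is small. For $m\ge0$ define
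$$
\gamma^{[j]}_m=c_2\begin{cases}M^{-1}Q^{-2\sigma},&m\text{ is within }b\text{ of a line of level }j,\\ B^{-1-2\sigma},&4B-b\le m\le5B+b,\\ 2^{-m},&\text{otherwise.}\end{cases}
$$
Let $\mathcal F_j$ be the set of frequencies in the first two cases. Then $|\mathcal F_j|\le CQ^{1-1/(2\ell)}$.

To a positive summable sequence $\gamma$ associate the process
$$
X(t)=\sum_{m\ge0}\gamma_m^{1/2}\{\xi_m\cos(2\pi mt)+\xi_m'\sin(2\pi mt)\},
$$
with independent standard normal $\xi_m,\xi_m'$. It is stationary and has injective covariance. For $\gamma=\gamma^{[j]}$ and small $c_2$, it lies in $\mathcal X_\sigma$.

**Step 2: a variable uncorrelated with all spline scores.** Every $K\le Q$ has a multiple $K'\in(Q,2Q]$, and $S_K\subset S_{K'}$. Since $5B\le Q$, there is a line $m$ of level $j$ with $4B\le m-K'<5B$. Let $w(t)=\sin^{2b}(\pi t)$, a trigonometric polynomial of degree $b$. Put
$$
\phi=(2\pi m)^{-b}\frac{d^b}{dt^b}\Big[w(t)\big\{\cos(2\pi mt)-\cos(2\pi(m-K')t)\big\}\Big].
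$$
The two cosines agree at every multiple of $1/K'$. By Lemma 1(ii), $\phi$ is orthogonal to $S_K$.

Expand $\phi=\sum_\nu\{a_\nu\cos(2\pi\nu t)+a_\nu'\sin(2\pi\nu t)\}$. The coefficients are at most $C$ in size when $|\nu-m|\le b$. They are at most $CM^{-b}$ when $|\nu-(m-K')|\le b$, and they vanish otherwise. The component at frequency $m$ is $\widehat w(0)\cos(2\pi mt+b\pi/2)$, with $\widehat w(0)>0$. The low frequencies of $\phi$ lie in $(3B,8B)$, and $B$ is a power of $8$. So $m$ is the only line of any level that occurs in $\phi$. Thus
$$
|\langle\phi,\beta^{[j]}\rangle|=cQ^{-\omega}M^{-1/2},\qquad\langle\phi,\beta^{[j']}\rangle=0\quad(j'\ne j).\tag{6}
$$

Let $\zeta=\sum_\nu\gamma_\nu^{-1/2}(a_\nu\xi_\nu+a_\nu'\xi_\nu')$. Then $E\{\zeta\langle X,h\rangle\}=\langle\phi,h\rangle$ for all $h\in L_2$. Taking $h=\beta-g$ with $g\in S_K$ gives
$$
D_K(X,\beta)\ge|\langle\phi,\beta\rangle|/(E\zeta^2)^{1/2}.\tag{7}
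$$

**Step 3: conclusion.** Take $\gamma=\gamma^{[j]}$ and $\beta=\beta^{[j]}$. Since $M^{2\ell}\ge Q$,
$$
E\zeta^2\le C(MQ^{2\sigma}+M^{-2b}B^{1+2\sigma})=CMQ^{2\sigma}(1+QM^{-2\ell})\le CMQ^{2\sigma}.
$$
By (6) and (7), $D_K\ge cQ^{-\omega-\sigma}M^{-1}\ge cQ^{-s}$ for all $K\le Q$. Rounding a general $Q$ up to some $8^j$ with $j\ge j_0$ proves (b).

For (c), take $\gamma=\sum_{j\ge j_0}j^{-2}\gamma^{[j]}$ and $\beta=\sum_{j\ge j_0}j^{-2}\beta^{[j]}$. The weights sum to less than one, so $X\in\mathcal X_\sigma$ and $\beta\in\mathcal H$. Given $K$, use the smallest level $j\ge j_0$ with $8^j\ge K$. The numerator in (7) is multiplied by $j^{-2}$, and $E\zeta^2$ grows by at most a factor $j^2$. Writing $\zeta_K=\zeta/(E\zeta^2)^{1/2}$, we obtain
$$
E\{\zeta_K\langle X,g\rangle\}=0\quad(g\in S_K),\qquad|E\{\zeta_K\langle X,\beta\rangle\}|\ge cK^{-s}(\log2K)^{-3}.\tag{8}
$$
This proves (c). ∎

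**Proof of Theorem 2.** Let $\Delta_K$ be the mean square distance from $\sum_j\langle X_j,\beta_j\rangle$ to the span of the $dN$ spline scores. Then $\Delta_K\le\sum_jD_K(X_j,\beta_j)\le d$. By joint normality, $Y$ follows an exact Gaussian linear model in the scores, with error variance $1+\Delta_K^2$. By Hotelling's identity, a fit on $n'\ge\lfloor n/2\rfloor$ observations has loss $\rho^2$ distributed as
$$
\Delta_K^2+(1+\Delta_K^2)\,\chi^2_{dN}\big/\chi^2_{n'-dN+1}.
$$
Put $G_K=\Delta_K^2+(K+\log n)/n$. For $K\in\mathcal K$, Lemma 4(ii) shows that with probability at least $1-Cn^{-2}$,
$$
cG_K\le\rho^2+n^{-1}\log n\le CG_K.\tag{9}
$$

Now condition on a training sample whose fit has loss $\rho^2$. The residuals on the held-out fold are $\varepsilon_i+\rho z_i$, with independent standard normal $\varepsilon_i$ and $z_i$. With probability at least $1-Cn^{-2}$, the fold averages of $z_i^2-1$ and $z_i\varepsilon_i$ are at most $C(\log n/n)^{1/2}$ in size. The validation error minus the fold average of $\varepsilon_i^2$ then lies between $\rho^2/2-C\log n/n$ and $2\rho^2+C\log n/n$.

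Take a union bound over $K\in\mathcal K$, the $V$ folds and the full sample. The averages of $\varepsilon_i^2$ do not depend on $K$. So with probability at least $1-C/n$, all the bounds (9) hold and
$$
G_{\widehat K}\le C\min_{K\in\mathcal K}G_K.\tag{10}
$$
Theorem 1(a), summed over the $d$ covariates with $Q=\lceil n^{1/(2s+1)}\rceil$, gives one $K\in(Q,2Q]$ with $\Delta_K\le CQ^{-s}$. Hence $\min_KG_K\le Cn^{-2s/(2s+1)}$, and (a) follows from (9) and (10).

For (b), use the pair in Theorem 1(b) with the same $Q$. Then $G_K\ge cQ^{-2s}$ for $K\le Q$, and $G_K\ge Q/n$ for $K>Q$. The lower bound in (9) gives the claim. The pair in Theorem 1(c) gives the last statement in the same way. ∎

**Proof of Theorem 3(a).** Let $\boldsymbol\mu$ be the conditional mean of $\mathbf Y$ given the covariates. Conditionally, $T_K$ is chi-square with $rN$ degrees of freedom and noncentrality $\Lambda_K\le\|(I-\Pi_0)\boldsymbol\mu\|_2^2$. Replacing each nuisance slope by its best approximation gives $E\Lambda_K\le n\{\sum_{j>r}D_K(X_j,\beta_j)\}^2$. By Lemma 4(i), the rejection probability exceeds $\alpha$ by a nonnegative amount that is at most
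$$
\min\{1,(rN)^{-1/2}E\Lambda_K\}\le(rN)^{-1/4}n^{1/2}\sum_{j>r}D_K(X_j,\beta_j).
$$
Average over $K$ and apply Theorem 1(a). ∎

**Proof of Theorem 3(b).** **Step 1: the model.** Let $(X_2,\beta_2)$ be the pair in Theorem 1(c), and let $\beta_1=0$. List the variables $\xi_m,\xi_m'$ with $m\in\bigcup_j\mathcal F_j$ as $z_1,z_2,\dots$, level by level and without repetition. The variable $\zeta_K$ in (8) then has the form $\sum_l\theta_lz_l$, where $\sum_l\theta_l^2=1$ and only indices $l\le CK^{1-1/(2\ell)}$ occur.

Partition $(0,1]$ into intervals $I_l$ with lengths proportional to $l^{-1-1/(2\ell)}$. Define
$$
X_1(t)=\sum_l\tau_l(t)\{z_l+z_l'+W_l(t)\}.
$$
Here the $z_l'$ are standard normal and the $W_l$ are copies of $X_2$, all independent of one another and of $X_2$. The function $\tau_l$ is smooth, positive on the interior of $I_l$ and zero elsewhere. We scale the $\tau_l$ so that $X_1\in\mathcal X_\sigma$.

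If $\langle X_1,f_1\rangle+\langle X_2,f_2\rangle=0$ almost surely, the independent terms $\langle W_l,\tau_lf_1\rangle$ force $f_1=0$, and then $f_2=0$. So (D4) holds. Every $z_l$ enters $X_1$ together with $z_l'$, so the canonical correlations are at most $2^{-1/2}$.

**Step 2: the spurious signal.** For the indices occurring in $\zeta_K$, we have $|I_l|\ge cK^{-1+1/(4\ell^2)}$. This exceeds $(b+1)/K$ for all $K\ge K_0$. Then $I_l$ contains the support of a B-spline $M_l\in S_K$, which we scale so that $\langle\tau_l,M_l\rangle=1$. The score $\langle X_1,\sum_l\theta_lM_l\rangle$ equals $\zeta_K$ plus a variable that is independent of $X_2$ and has variance at most $2$.

Let $\mu_0$ and $\mu_1$ be the mean square projections of $\langle X_2,\beta_2\rangle$ onto the spline scores of $X_2$ and of $(X_1,X_2)$, respectively. By (8), the score just constructed is uncorrelated with $\mu_0$, and therefore
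$$
\lambda_K^2:=E(\mu_1-\mu_0)^2\ge cK^{-2s}(\log2K)^{-6}.
$$

**Step 3: the statistic $T_K$.** We have $Y=\mu_1+u$, where $u\sim N(0,\varsigma^2)$ is independent of all the scores and $1\le\varsigma^2\le2$. Also, $\mu_1-\mu_0$ is independent of the scores of $X_2$. Given the scores, $T_K/\varsigma^2$ is thus chi-square with $N$ degrees of freedom. Its noncentrality is distributed as $\lambda_K^2\chi^2_{n-N}/\varsigma^2$.

Since $\kappa(2s+1/2)<1$, there is $\epsilon>0$ such that $n\lambda_K^2\ge n^{2\epsilon}\sqrt N$ for all $K_0\le K\le n^\kappa$ and all large $n$. Two applications of Lemma 4(ii) with $x=2\log n$ give, with probability at least $1-Cn^{-2}$,
$$
T_K\ge T_K/\varsigma^2\ge N+n^\epsilon\sqrt N.\tag{11}
$$

**Step 4: the sandwich statistic.** Let $\mathbf w_i\sim N(0,I_{2N})$ be the whitened score vectors, and let $\widehat u_i$ be the least squares residuals. Put $\widehat{\mathbf Q}=n^{-1}\sum_i\mathbf w_i\mathbf w_i^{\rm T}$, $\widehat{\boldsymbol\Sigma}=n^{-1}\sum_i\widehat u_i^2\mathbf w_i\mathbf w_i^{\rm T}$ and $a_n=(N/n)^{1/2}\log^2n$. Each of the following bounds holds with probability at least $1-Cn^{-2}$.

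Gaussian tail bounds give $\max_i|u_i|\le C\sqrt{\log n}$, $\max_i\|\mathbf w_i\|_2^2\le CN\log n$ and $\widehat{\mathbf Q}\succeq I/2$. All leverages are then at most $CN\log n/n$. Given the scores, $\widehat u_i-u_i$ is centered normal with variance $\varsigma^2$ times the leverage. Hence $\max_i|\widehat u_i^2-u_i^2|\le Ca_n$.

Next, $|n^{-1}\sum_i(u_i^2-\varsigma^2)|\le Ca_n$. Condition on the $u_i$ and apply Bernstein's inequality over a $1/4$-net of the unit sphere with at most $9^{2N}$ points. This bounds the operator norm of $n^{-1}\sum_i(u_i^2-\varsigma^2)(\mathbf w_i\mathbf w_i^{\rm T}-I)$ by $Ca_n$. Together these bounds give $\widehat{\boldsymbol\Sigma}\preceq\varsigma^2(1+Ca_n)\widehat{\mathbf Q}$.

The sandwich statistic replaces $\widehat{\mathbf Q}^{-1}$ by $\widehat{\mathbf Q}^{-1}\widehat{\boldsymbol\Sigma}\widehat{\mathbf Q}^{-1}$ in the Wald form. So $T_K^{\rm sw}\ge(T_K/\varsigma^2)/(1+Ca_n)$. Since $s>1$, we have $\kappa<2/5$ and $a_n=o(N^{-1/2})$ uniformly in $K\le n^\kappa$. By (11), $T_K^{\rm sw}\ge N+n^\epsilon\sqrt N/2$ for large $n$. The critical value is at most $N+C\sqrt N$. A union bound over $K$ proves the simultaneous rejection.

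**Step 5: cross-validation.** Choose $\kappa\in(1/(2s+1),2/(4s+1))$. By Theorem 2(a), $\widehat K\le n^\kappa$ with probability tending to one. For every fixed $K$ we have $\Delta_K>0$, because the covariance is injective and $\beta_2\notin S_K$. By (10), $\Delta_{\widehat K}\to0$ in probability. Hence $\widehat K\ge K_0$ with probability tending to one, which completes the proof. ∎

**Proof of Proposition 1.** Fix a nuisance covariate $X$ with slope $\beta$. Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\dots$ be the eigenvalues of its sample second moment operator. Choose $g\in S_K$ with $\|\beta-g\|_2\le CK^{-\omega}$. After the first $K$ principal component scores are projected out, the vector of sample values of $\langle X,\beta-g\rangle$ has squared norm at most $n\widehat\lambda_{K+1}\|\beta-g\|_2^2$.

The sum $\sum_{l>\lfloor K/2\rfloor}\widehat\lambda_l$ is at most the mean squared distance of the sample curves from the polynomials of degree below $\lfloor K/2\rfloor$. By (D2), its expectation is at most $CK^{-2\sigma}$. Hence $E\widehat\lambda_{K+1}\le CK^{-2\sigma-1}$. Summing over the nuisance covariates, the noncentrality has expectation at most $Ck_0^2nK^{-2\omega-2\sigma-1}$. Lemma 4(i) gives the result. ∎
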